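# Forks in Repeated Auctions with Speculators: A Short Proof of the Equilibrium Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eschenbaum and Greber classify the equilibria of a repeated auction for redeemable DAO shares according to whether a fork is guaranteed, expected, or not expected. We give a short, self-contained proof. The three types and their conditions follow from one comparison of two bids, without differentiation. A first-order condition enters only the closed form for the growth of interior bids. We use the authors' model, in which speculators value a share at an expected forking date, and make explicit the forecasting rules that it needs. We also correct the printed statement: the conditions for an expected fork must exclude the guaranteed case, and the growth formula contains an inverted fraction and index errors.

## 1 Introduction

Many decentralized autonomous organizations (DAOs) let a sufficiently large group of members leave with part of the treasury. Such an exit is called a fork. The right to fork protects minorities, but it also gives outsiders a reason to buy shares only to cash them in. The Nouns DAO, which auctions one share (a "noun") each day, has forked three times [4].

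In this paper, we revisit the main result of Eschenbaum and Greber [2, Proposition 1]. It sorts the equilibria of their model of these auctions into three types. Speculators either outbid everyone and fork with certainty, place interior bids and fork in expectation, or bid zero. The proof in [2], the only one we know of, rests on three lemmas. It splits the expected price into three events, computes conditional means from order-statistic densities, differentiates the result, and substitutes into a first-order condition.

We show that the classification does not need this calculation. The auction price is the median of the speculator's bid and the two highest rival bids, so a higher bid cannot shrink the treasury. Comparing her bid with a higher one then separates the three types, including the corner cases where a first-order condition is uninformative. The growth formula follows in a few lines. Since [2] contains no formal definition of equilibrium, we give one in Section 2 and say which parts are ours. Our corrections to the statement are listed after Proposition 1.

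The model, the three types, the counting of expected wins and the treasury bound for Type I are due to [2], as is the first-order condition that we rederive. Our comparison of bids adapts Vickrey's argument for truthful bidding [6]. Burkart [1] and Singh [5] show that a bidder who owns part of a takeover target overbids, and a claim on the treasury plays a similar role here. Garratt and Tröger [3] study speculators who profit from resale rather than redemption.

Section 2 describes the model and Section 3 gives two facts about prices and bids. Section 4 states the classification, Section 5 varies the forecasting rules, and Section 6 concludes. The appendix contains the proofs.

## 2 Model Setup

There are initially $N>0$ nouns, all held by regular members ("nouners"), and a treasury $S_0\ge 0$. In each period $t=1,\dots,T$, one new noun is sold in an English auction and its price $p_t$ enters the treasury, so $S_t=S_{t-1}+p_t$. The discount factor is $\delta\in(0,1)$.

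Each auction has one speculator (the "arbitrageur") and $n\ge2$ nouners. Nouner valuations are independent draws from a distribution $F$ on $[0,\bar v]$ with a positive, continuous density $f$. A nouner who drops out at her valuation wins exactly when winning is profitable. This strategy is therefore weakly dominant and, as in [2], nouners follow it.

Let $Y$ and $Z$ be the highest and second-highest valuations in an auction. An arbitrageur with maximum bid $x$ wins when $Y<x$, which has probability $F(x)^n$, and then pays $Y$. We write $\pi(x)$ for the expected auction price, whoever wins.

Let $A_t$ be the number of nouns that arbitrageurs hold before auction $t$, with $A_1=0$. A fork ends the game after auction $t$ if $A_{t+1}\ge\kappa(N+t)$, where $\kappa\in(0,1)$. Every history $h_t$ at which auction $t$ takes place thus satisfies
$$
A_t<\kappa(N+t-1). \tag{1}
$$

A *bid path* at $h_t$ consists of the current bid $b_t\ge0$ and expected later bids $b_{t+1},\dots,b_T\ge0$. A fork is *expected* if
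$$
A_t+\sum_{\tau=t}^{s}F(b_\tau)^n\ge\kappa(N+s) \tag{2}
$$
for some $s\in\{t,\dots,T\}$. The first such $s$ is the expected forking period $t^*$. The *redemption value* of the noun sold in period $\tau\le t^*$ is
$$
V_\tau=\delta^{t^*-\tau}\alpha_\tau M,
\qquad
M=S_{t-1}+\sum_{\phi=t}^{t^*}\pi(b_\phi). \tag{3}
$$
Here $\alpha_\tau>0$ is the share of the treasury that this noun receives. It may depend on the history, on $t^*$ and on bids. As in [2], we require only that, for given $t^*$, it does not fall when the buyer raises her bid. If no fork is expected, $V_\tau=0$.

If the arbitrageur of period $\tau$ bids $x$ in place of $b_\tau$, her payoff is
$$
u_\tau(x)=\mathbb E\big[(V_\tau(x)-Y)\,\mathbf 1\{Y<x\}\big]. \tag{4}
$$
The value $V_\tau(x)$ is computed from (3) under two forecasting rules.

- **(R1)** Every later expected bid shifts by $x-b_\tau$. A negative bid acts as zero.
- **(R2)** If the original path has an expected forking period, that period is kept. Otherwise she uses the expected forking period of the shifted path, and $V_\tau(x)=0$ if there is none.

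Rule (R1) and the first half of (R2) describe how [2] differentiates the redemption value: $t^*$ is held fixed and the price effects of all periods up to $t^*$ are added. The second half of (R2) is ours. The Type I argument in [2] takes for granted that redemption happens by period $T$. Some rule must justify this, since otherwise the zero path would be an equilibrium for every treasury.

An *equilibrium at $h_t$* is a bid path in which $b_\tau$ maximizes $u_\tau$ over $[0,\infty)$ for every $\tau\le t^*$, or for every $\tau\le T$ if no fork is expected. This leaves bids after $t^*$ undetermined. We take them to be at least $b_{t^*}$, in line with the rising bid paths of [2, Fig. 2]. Like [2], we characterize equilibria and make no general existence claim.

## 3 Preliminaries

Let $\rho(y)=nF(y)^{n-1}(1-F(y))$ be the probability that exactly one nouner values the noun above $y$.

**Lemma 1.** (Price) *For every $x\ge0$,*
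$$
\pi(x)=\mathbb E[Z]+\int_0^x\rho(y)\,dy .
$$
*In particular, $\pi$ is positive, nondecreasing, and strictly increasing on $[0,\bar v]$.*

*Proof.* See Appendix A.1.

By staying in the auction, the arbitrageur pushes the price up precisely while a single nouner remains. Her bid can therefore only add to the treasury, which restricts how she bids in equilibrium.

**Lemma 2.** (Bids) *In any equilibrium at $h_t$:*

1. *If no fork is expected, all bids are zero.*
2. *If a fork is expected, then $b_\tau\ge\min\{V_\tau,\bar v\}>0$ for $t\le\tau\le t^*$.*
3. *If a fork is expected and $b_t\ge\bar v$, then $b_\tau\ge\bar v$ for $t\le\tau\le t^*$.*

*Proof.* See Appendix A.2.

By Lemma 2, the current bid is positive exactly when a fork is expected. The type of an equilibrium can thus be read off from whether $b_t$ is zero, interior, or at least $\bar v$.

## 4 Main Results

Following the proof in [2], define the growth factor of expected bids by $g_\tau=b_\tau/b_t$. It is written $g(\alpha,\tau,h_t)$ there. If $b_t=0$, its value is immaterial and we set $g_\tau=1$.

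**Proposition 1.** (Equilibrium) *Every equilibrium at $h_t$, as defined in Section 2, has exactly one of the following types.*

- *Type I: a fork occurs with probability one along the path, and all bids up to the fork are at least $\bar v$.*
- *Type II: a fork is expected, $b_t\in(0,\bar v)$, and $b_t\ge V_t$.*
- *Type III: no fork is expected and $b_t=0$.*

*Moreover:*

*(a) Let $\alpha>0$ be a lower bound on the shares. The equilibrium has Type I if*
$$
A_t+T-t+1\ge\kappa(N+T)
\quad\text{and}\quad
S_0\ge\frac{\bar v}{\delta^{T-t}\alpha}. \tag{5}
$$
*The fork then remains certain if a new equilibrium path is formed after each auction. At the start of the game, and for as long as arbitrageurs have won every auction, the first inequality reads $T\ge\frac{\kappa}{1-\kappa}N$.*

*(b) It has Type II if and only if $b_t<\bar v$ and, for some $s\in\{t,\dots,T\}$,*
$$
\sum_{\tau=t}^{s}F(b_t\,g_\tau)^n\ge\kappa(N+T)-A_t. \tag{6}
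$$

*(c) It has Type III if and only if (6) fails for every such $s$.*

*(d) It has Type II if $b_t<\bar v$ and, for some such $s$,*
$$
\sum_{\tau=t}^{s}F(V_t\,g_\tau)^n\ge\kappa(N+T)-A_t. \tag{7}
$$

*(e) In Type II, if shares do not depend on bids, then for every $\tau\in\{t,\dots,t^*\}$ with $b_\tau<\bar v$,*
$$
g_\tau=\frac{1}{\delta^{\tau-t}}\,\frac{\alpha_\tau}{\alpha_t}\,\frac{B_\tau}{B_t},
\qquad
B_\tau=M+\frac{F(b_\tau)}{n f(b_\tau)}\sum_{\phi=\tau}^{t^*}\rho(b_\phi)>0. \tag{8}
$$

*Parts (b)–(d) also hold with $\kappa(N+s)$ in place of $\kappa(N+T)$, and then need no convention on bids after $t^*$.*

*Proof.* See Appendix A.3.

Proposition 1 covers each assertion of [2, Proposition 1], with four differences from the printed wording.

First, (b) and (d) include the clause $b_t<\bar v$. Without it they are false, because Type I equilibria also satisfy the inequalities.

Second, we read "for any $t^*\le T$" in the Type II conditions as "for some", since the Type III condition is its negation. The statement in [2] uses the threshold $\kappa(N+T)$, whereas its proof obtains $\kappa(N+s)$. We prove both versions.

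Third, the statement in [2] has the period-$t$ term in the numerator of the last fraction of $g_\tau$. Its appendix derives the reciprocal, as we do. We also separate the summation index from $\tau$, evaluate each $\rho$ at the bid of its own period, and keep the prices paid between $t$ and $\tau$ in the treasury. The hypotheses of (e) are those under which [2] computes the formula. If $b_\tau\ge\bar v$, the corresponding term of (6) is simply $1$.

Fourth, (5) states the horizon condition for an arbitrary history. Along the equilibrium path from a start that satisfies it, it is the condition in [2].

*Example.* Let $n=2$, $N=1$ and $\kappa=1/8$, let $F$ be uniform on $[0,1]$, and let the share be $1/(N+t^*)$. For a path with $t^*=1$ and for $x\in[0,1]$,
$$
u_1'(x)=x\left(S_0+\tfrac13-2x+2x^2-\tfrac53x^3\right),
$$
and the bracket is strictly decreasing in $x$. If $S_0=2$, the constant path $1$ is a Type I equilibrium that satisfies (6) and (7), so the first correction is necessary. If $S_0=3/8$, the constant path $1/2$ is a Type II equilibrium. Setting its later bids to zero would make (6) fail for every $T\ge2$, so the threshold $\kappa(N+T)$ does need a convention on bids after $t^*$.

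## 5 Extensions

The two results below are not used in the proof of Proposition 1. They show that its conclusions persist when the forecasting rules are changed.

### 5.1 Fixed Forecasts

Under (R1), an arbitrageur believes that her successors follow her bid. For a pro-rata share, with or without a tax, the classification does not need this belief.

**Proposition 2.** (Fixed Forecasts) *Suppose that a deviation leaves later expected bids unchanged, and that all nouns receive the same bid-independent share at the fork. Then the classification into three types and parts (b)–(e) of Proposition 1 hold, with the sum in (8) replaced by $\rho(b_\tau)$.*

*Proof.* See Appendix A.4.

### 5.2 Realized Forking Dates

Part (a) is the only step that relies on our addition to (R2). Its conclusion can also be reached with no forecasting rules. Suppose each period brings a new arbitrageur, who gets zero if she loses. If she wins in period $t$, she pays $p_t$. If a fork then occurs in period $s\le T$, she receives a share of the realized treasury $S_s$, discounted by $\delta^{s-t}$. For given prices, the share is at least $\alpha>0$ and depends on bids only through her own, in which it is nondecreasing.

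**Proposition 3.** (Guaranteed Fork) *In this game, suppose that nouners bid their valuations and arbitrageurs bid optimally at every history. At any history satisfying (5), the arbitrageur bids at least $\bar v$ and a fork follows with probability one.*

*Proof.* See Appendix A.5.

## 6 Conclusion

The classification of Eschenbaum and Greber rests on two observations. A speculator who expects no fork gains nothing by bidding. A speculator who expects one never gives up a noun at a price below its redemption value, because bidding more cannot lower that value. Once the forecasting rules are stated, the conditions for each type follow by counting expected wins. The formula for bid growth plays no part in this argument and can be derived afterwards.

## References

1. Burkart, M.: Initial shareholdings and overbidding in takeover contests. J. Finance 50(5), 1491–1515 (1995)
2. Eschenbaum, N., Greber, N.J.: Repeated auctions with speculators: Arbitrage incentives and forks in DAOs. arXiv:2505.21296 (2025)
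3. Garratt, R., Tröger, T.: Speculation in standard auctions with resale. Econometrica 74(3), 753–769 (2006)
4. Lloyd, T., Ó Broin, D., Harrigan, M.: Mapping partisan fault lines within DAOs. arXiv:2605.10316 (2026)
5. Singh, R.: Takeover bidding with toeholds: The case of the owner's curse. Rev. Financ. Stud. 11(4), 679–704 (1998)
6. Vickrey, W.: Counterspeculation, auctions, and competitive sealed tenders. J. Finance 16(1), 8–37 (1961)

## A Proofs

### A.1 Proof of Lemma 1

The price is the median of $x$, $Y$ and $Z$, which equals $Z+\int_0^x\mathbf 1\{Z\le y<Y\}\,dy$. The event $Z\le y<Y$ says that exactly one valuation exceeds $y$, so taking expectations gives the formula. The remaining claims follow because $\mathbb E[Z]>0$, $\rho\ge0$, and $\rho>0$ on $(0,\bar v)$. ∎

### A.2 Proof of Lemma 2

If no fork is expected, a bid $b_\tau>0$ earns $-\mathbb E[Y\mathbf 1\{Y<b_\tau\}]<0$, while a zero bid earns zero. This proves part 1.

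Suppose a fork is expected. By (3) and Lemma 1, $V_\tau(x)$ is positive and nondecreasing in $x$. For $x>b_\tau$, (4) gives
$$
u_\tau(x)-u_\tau(b_\tau)
=F(x)^n\big(V_\tau(x)-V_\tau\big)
+\mathbb E\big[(V_\tau-Y)\,\mathbf 1\{b_\tau\le Y<x\}\big].
$$
The first term is nonnegative, and in equilibrium the sum cannot be positive.

If $b_\tau<\min\{V_\tau,\bar v\}$, choosing $x=\min\{V_\tau,\bar v\}$ makes the second term positive. This proves part 2.

If $b_t\ge\bar v$, take $\tau=t$ and any $x>b_t$, so that the second term vanishes. Were some $b_\phi$ with $\phi\le t^*$ below $\bar v$, the shift would strictly raise $\pi(b_\phi)$ and make the first term positive. This proves part 3. ∎

### A.3 Proof of Proposition 1

*The three types.* We apply Lemma 2. If no fork is expected, part 1 gives Type III. If a fork is expected and $b_t<\bar v$, part 2 gives Type II. If a fork is expected and $b_t\ge\bar v$, part 3 shows that arbitrageurs win every auction through $t^*$ with probability one. Their actual holdings then equal the left side of (2), so the fork occurs, which is Type I. The ranges of $b_t$ in the three types are disjoint.

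*(a)* By the second inequality of (5), any forking period up to $T$ makes the current noun worth at least $\delta^{T-t}\alpha S_0\ge\bar v$. If no fork were expected, all bids would be zero. Bidding $\bar v$ would then shift all of them to $\bar v$, satisfy (2) at $s=T$ by the first inequality, and earn at least $\bar v-\mathbb E[Y]>0$. So a fork is expected, $V_t\ge\bar v$, and part 2 of Lemma 2 gives $b_t\ge\bar v$.

A win preserves both inequalities in (5), whatever the price. The argument therefore applies again at each realized history, and arbitrageurs keep winning until they fork, by period $T$ at the latest. If $A_t=t-1$, the first inequality is $T\ge\kappa(N+T)$, that is, $T\ge\frac{\kappa}{1-\kappa}N$.

*(b) and (c)* It suffices to show that, for either threshold, (6) holds for some $s$ exactly when a fork is expected. If none is expected, then $b_t=0$. The left side of (6) is then zero, while the right side is positive by (1).

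If a fork is expected, then $b_t>0$ and $b_tg_\tau=b_\tau$. With the threshold $\kappa(N+s)$, (6) is just (2), which holds at $s=t^*$. Now (2) fails at $s=t^*-1$, by minimality or by (1), so $F(b_{t^*})^n>\kappa$. Each later period adds at least $F(b_{t^*})^n$ to the left side of (2) and only $\kappa$ to the right. Hence (2) also holds at $s=T$, where it is (6) with the threshold $\kappa(N+T)$.

*(d)* If $b_t<\bar v$, the type is II or III, and in both cases $V_t\le b_t$. Since $F$ is nondecreasing, (7) implies (6), and (b) applies.

*(e)* The bid $b_\tau$ lies in $(0,\bar v)$, so differentiating (4) gives
$$
0=u_\tau'(b_\tau)=nF(b_\tau)^{n-1}f(b_\tau)\,(V_\tau-b_\tau)+F(b_\tau)^n\,V_\tau'(b_\tau).
$$
By Lemma 1 and (R1), $V_\tau'(b_\tau)=\delta^{t^*-\tau}\alpha_\tau\sum_{\phi=\tau}^{t^*}\rho(b_\phi)$. Thus $b_\tau=\delta^{t^*-\tau}\alpha_\tau B_\tau$. Dividing by the same identity for period $t$ yields (8). ∎

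### A.4 Proof of Proposition 2

The function $V_\tau(x)$ is still positive and nondecreasing when a fork is expected, so parts 1 and 2 of Lemma 2 are unchanged.

For part 3, let $b_t\ge\bar v$. Now $V_t(x)$ and $u_t(x)$ are constant on $[\bar v,\infty)$, so $\bar v$ is also optimal. Since $\rho(\bar v)=0$, the left derivative of $u_t$ at $\bar v$ is $nf(\bar v)(V_t-\bar v)$, and optimality gives $V_t\ge\bar v$. Then $V_\tau=V_t/\delta^{\tau-t}\ge\bar v$ for $t\le\tau\le t^*$, and part 2 gives $b_\tau\ge\bar v$.

The classification and parts (b)–(e) follow as in A.3, now with $V_\tau'(b_\tau)=\delta^{t^*-\tau}\alpha_\tau\rho(b_\tau)$. ∎

### A.5 Proof of Proposition 3

We use backward induction on $t$. At a history satisfying (5), a win either triggers the fork, as it must when $t=T$, or leads to another history satisfying (5). In the second case, by induction, later arbitrageurs win every auction until the fork, at prices set by nouner valuations. A win is therefore worth at least $\delta^{T-t}\alpha S_0\ge\bar v$ before payment.

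Raising a bid $x<\bar v$ to $\bar v$ keeps every previous win, with the same prices and no smaller share. It also adds strictly profitable wins on the event $x\le Y<\bar v$, which has positive probability. Every optimal bid is thus at least $\bar v$, so the arbitrageur wins and the fork follows with probability one. ∎
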